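# Semidefinite Pricing of Ramp-Constrained Markets Needs Logarithmic Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Henderson, Cory-Wright, and Yang price unit commitment by differentiating the value of a semidefinite relaxation. Under a subgradient condition, they bound the lost opportunity cost (LOC) by the optimality gap. We show that no fixed level of the sum-of-squares hierarchy makes such prices efficient in large markets with ramp limits. For every degree $k\ge2$, horizon $T\ge 3^{501k}$, and large $n$, there is a single-bus market with $n+2$ generators whose degree-$k$ price is zero on an open set of demands. There the LOC equals the entire production cost and is at least $n/16$, while the LOC of convex hull pricing is bounded independently of $n$. For the original relaxation, four periods suffice for such a separation. The logarithmic bound is nearly sharp for a class containing our examples: generators with equal up and down ramp limits, a range of at most $T$ whole ramp steps, and no minimum up or down times. For this class, degree $O(\log^2T)$ is at least as tight as the convex hull relaxation. For one such generator facing prices no lower than its marginal cost, the worst-case degree needed to compute its maximum profit is $\Theta(\log T)$.

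## 1. Introduction

Day-ahead electricity markets are cleared by solving a unit commitment (UC) problem. Because commitments are binary, a generator may be able to earn more at the posted prices than it earns by following its dispatch. The operator pays it the difference, its lost opportunity cost (LOC).

Guo, Henderson, Cory-Wright, and Yang (2026), henceforth GHCY, propose to post the derivative of the value of a semidefinite programming (SDP) relaxation. Their Theorem 2 bounds total LOC by the optimality gap whenever this derivative is a subgradient. This suggests improving the scheme by tightening the relaxation. GHCY take a first step with triangle inequalities and leave further inequalities to future work.

We study how far tightening can go within the sum-of-squares hierarchy, where their SDP has degree two. The obstacle is ramping, and it appears on a single bus.

- With four periods and seven generators, the GHCY price can be zero on an open set of demands, so that the whole production cost is paid as LOC (Proposition 1).
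- Over $T$ periods, the same failure occurs at every degree up to a constant times $\log T$. LOC grows linearly with the number of generators, even along markets that have a competitive equilibrium (Theorem 1).
- For the *regular* generators of Definition 1, which include all those in our examples, degree $O(\log^2T)$ is at least as tight as the convex hull relaxation (Theorem 2). For a regular generator's own profit problem at prices no lower than marginal cost, the exact order is $\log T$ (Theorem 3).

Theorem 1 is asymptotic. Its constants are large, and its generator has a high minimum output relative to its range. For arbitrary prices, we leave a gap between $\log T$ and $\log^2T$.

Section 2 sets up the model, and Section 3 gives the small example. Sections 4 and 5 prove the lower and upper bounds. The Appendix contains the proofs omitted from the text.

### 1.1. Literature Review

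We draw on (i) pricing in nonconvex markets, (ii) polyhedral studies of ramping, and (iii) degree bounds for polynomials.

First, convex hull prices minimize total LOC (Gribik et al. 2007), and the Shapley–Folkman lemma (Starr 1969) keeps this minimum bounded as a market grows. Guo, Bodur, and Taylor (2026) derive prices from the exact conic reformulation of Burer (2009), which GHCY relax. Ghosh et al. (2026) approximate convex hull pricing with one SDP per generator and test it on Scarf's example. We give a worst-case separation between such relaxations and convex hull pricing.

Second, scheduling one ramp-constrained generator takes polynomial time (Frangioni and Gentile 2006), and its convex hull has a compact extended formulation (Knueven et al. 2018). Convex hull prices in our markets therefore come from a linear program of polynomial size. In the original variables, Damcı-Kurt et al. (2016) describe two-period ramping polytopes. Pan and Guan (2017) allow minimum up and down times and describe the hull for ranges of one or two ramp steps, and for ramping in one direction. Our hard inequality is a mixing inequality (Günlük and Pochet 2001) that interleaves both directions.

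Third, our relaxations combine those of Sherali and Adams (1990) and Lasserre (2001). The lower bound rests on the difficulty of searching a sorted list of length $N$ with a bounded polynomial. Buhrman and de Wolf (1999) proved that this needs degree $\Omega(\sqrt{\log N})$, and Bun and Voronova (2023) proved $\Omega(\log N/(\log\log N)^2)$. Lemma 1 gives the optimal order $\Omega(\log N)$, in a form that accommodates continuous output variables.

### 1.2. Notation

We write $[n]=\{1,\dots,n\}$ and $y_+=\max(y,0)$, and $|I|$ is the length of an interval $I$. A *literal* is $z$ or $1-z$ for a binary variable $z$.

We use Chebyshev's growth bound: a univariate polynomial of degree at most $\delta$ that is bounded in absolute value by $H$ on an interval is bounded by $H(2\rho)^\delta$ on the concentric interval $\rho\ge1$ times as long.

## 2. Background

In this section, we specialize the UC model of GHCY and define its relaxations.

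### 2.1. Unit Commitment and Lost Opportunity Cost

In period $t$, a generator has output $p_t\ge0$ and binary status, startup, and shutdown variables $z_t,u_t,v_t$. Besides the bounds $0\le z_t,u_t,v_t\le1$, it satisfies

$$
\begin{aligned}
&P^{\min}z_t\le p_t\le P^{\max}z_t, &&\text{(1a)}\\
&u_t-v_t=z_t-z_{t-1},\quad u_t\le z_t,\quad v_t\le 1-z_t, &&\text{(1b)}\\
&p_t-p_{t-1}\le Rz_{t-1}+P^{\min}u_t, &&\text{(1c)}\\
&p_{t-1}-p_t\le Rz_t+P^{\min}v_t, &&\text{(1d)}
\end{aligned}
$$

where (1b)–(1d) start in the second period. Its cost is $\sum_t(C^pp_t+C^zz_t+C^uu_t+C^vv_t)$, with $C^u,C^v\ge0$. This is the GHCY generator with equal ramp limits and no minimum up or down time.

**Definition 1 (Regular generator).** A generator of this form is *regular* if $M:=(P^{\max}-P^{\min})/R$ belongs to $[T]$.

Put $q_t=(p_t-P^{\min}z_t)/R$. For binary $z$, (1b) determines $u_t$ and $v_t$ after the first period. The other constraints say that $q$ lies in

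$$Q(z)=\{q:\ 0\le q_t\le Mz_t,\ \ |q_t-q_{t-1}|\le z_{t-1}z_t\}.$$

In particular, $q$ vanishes in each off period and in the adjacent periods.

Let $V(D)$ be the least cost of meeting $\sum_gp_{gt}=D_t$ for all $t$. Let $V^{\rm CH}(D)$ be the value when each generator's feasible set is replaced by its convex hull. Under an optimal dispatch, the total LOC at prices $\pi$ is

$$\mathrm{LOC}(\pi)=V(D)-\pi^\top D+\sum_g\max\,(\pi^\top p_g-\text{cost of }g),$$

where each maximum is over the generator's feasible schedules. Convex hull prices are the subgradients of $V^{\rm CH}$, and their LOC is $V(D)-V^{\rm CH}(D)$ (Gribik et al. 2007). A competitive equilibrium exists exactly when this difference is zero.

### 2.2. Relaxations of Degree $k$

Write the inequality constraints as $\gamma\ge0$, and call each $\gamma$ a *slack*. Write the equality constraints as $e=0$, including $x^2-x=0$ for every binary variable $x$.

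**Definition 2 (Degree-$k$ relaxation).** A *degree-$k$ functional* is a linear map $L$ on polynomials of degree at most $k$, in all continuous and binary variables, such that

$$L(1)=1,\qquad L(ef)=0,\qquad L(\gamma_1\cdots\gamma_jf^2)\ge0\quad(j\ge0)$$

for all polynomials $f$ for which the argument has degree at most $k$. The value $V_k(D)$ is the minimum of $L(\text{total cost})$. The *degree-$k$ price* is $\nabla V_k(D)$, where it exists.

For $k=2$, the values of $L$ on products of variables and slacks form the doubly nonnegative matrix of GHCY. Their extra bounds $X_{ii}\le U_i^2$ hold when $x_i\le U_i$ follows from the linear constraints, as we assume. Their triangle inequalities hold at degree three. By their envelope theorem, every optimal dual solution yields the gradient of the value function wherever that gradient exists.

## 3. SDP Pricing in a Four-Period Market

In this section, we exhibit the failure at degree two. All our markets contain identical ramp-constrained generators with zero costs, and two auxiliary units with $P^{\min}=0$ and $R=P^{\max}$. The *flexible* unit is small and free. The *backup* unit is large, and its only cost is $C^p=1$. At zero prices, every generator's maximum profit is zero, so

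$$\mathrm{LOC}(0)=V(D).\tag{2}$$

**Proposition 1 (Four periods).** Let $T=4$ and let $r$ be a positive integer. Take $5r$ generators with $(P^{\min},P^{\max},R)=(2,4,1)$, a flexible unit of capacity $r/8$, and a backup unit of capacity $20r$. For every
$$D\in r(9,16,14,6)+(0,r/8)^4,$$
the degree-two price is zero, with or without triangle inequalities, and $\mathrm{LOC}(0)=V(D)\ge3r/16$.

*Proof.* Every feasible schedule satisfies
$$6+p_1-2p_2-p_3+p_4\ge0.$$
If $p_2\le3$, then $p_1-2p_2\ge-4$ and $p_4-p_3\ge-2$. If $p_2>3$, the generator is on throughout, so $p_1-2p_2\ge-5$ and $p_4-p_3\ge-1$. Summing over the $5r$ generators gives $0\le-r+5r/8+2V(D)$, which proves the cost bound.

Next consider the schedules
$$A=(0,2,2,0),\qquad B=(3,4,4,3),\qquad W=(3,4,2,0),$$
with $z_t=1$ exactly when $p_t>0$, and the corresponding $u,v$. Independently in each group of five generators, assign $A,A,B,B,W$ in uniformly random order. Each group always produces $(9,16,14,6)$, and the flexible unit supplies the rest. Let $L$ be the expectation.

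All equalities, nonnegativity of squares, and triangle inequalities hold for $L$. The only slack that can be negative is that of (1d) at $t=3$. Call it $\gamma$. It equals $1,1,-1$ on $A,B,W$, so its mean is positive. It remains to check $L(\gamma\gamma')\ge0$ for each other slack $\gamma'$.

- *Same generator.* The schedule $W$ agrees with $B$ in periods 1–2 and with $A$ in periods 3–4. The only other slack linking periods 2 and 3 is that of (1c), with values $1,1,3$. Hence $\gamma'(W)\le2\gamma'(A)+2\gamma'(B)$, as required.
- *Another generator in the group.* Given that generator's schedule, $\gamma$ has mean at least $1/2$. This settles every nonnegative $\gamma'$. If $\gamma'$ is its copy of $\gamma$, then $L(\gamma\gamma')=(3^2-5)/20>0$.
- *Any other unit.* Then $\gamma'$ is independent of $\gamma$ and has nonnegative mean.

Thus $V_2=0$ on the open box, and (2) completes the proof. ∎

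By the argument for Theorem 1(iii) below, convex hull pricing has LOC at most $64$ in these markets, for every $r$.

## 4. Bounding the Degree From Below

In this section, we show that higher degrees only postpone the failure.

**Theorem 1 (Logarithmic lower bound).** Let $k\ge2$ and $T\ge3^{501k}$. There are a regular generator with zero costs and a vector $d\in\mathbb R_+^T$ with the following property. Take $n$ copies of the generator, a flexible unit of capacity $n/32$, and a backup unit of capacity $n(P^{\max}+1)$. For all sufficiently large $n$ and all $D$ with $D/n\in d+(\frac1{96},\frac1{48})^T$:

(i) $V_k(D)=0$, and the degree-$k$ price is zero.

(ii) The LOC at this price is $V(D)\ge n/16$.

(iii) Convex hull pricing has LOC at most $T^2P^{\max}$. For each fixed rational value of $D/n$, it has zero LOC for infinitely many $n$.

Part (i) carries over to any weaker relaxation that keeps outputs nonnegative. For $k\ge3$, this includes the block-diagonal relaxation with triangle inequalities in the experiments of GHCY. It also includes their suggested weakening of the squared demand constraints to constraints linear in demand. Since $V_k\ge0$, the zero price is a subgradient, and their LOC bound holds here with equality.

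### 4.1. Polynomials on a Cantor Set

Fix $\ell\ge1$ and put $\Lambda=2\cdot3^\ell$. For binary words $w$ of length at most $\ell$, define intervals $C_w$ as follows: $C_\emptyset=[\Lambda,2\Lambda]$, and $C_{w0},C_{w1}$ are the first and last thirds of $C_w$. Let $b_w$ be the left endpoint of $C_w$. A word $m$ of length $\ell$ is a *leaf*, so that $C_m=[b_m,b_m+2]$. Set

$$
(I_w,\omega_w)=\begin{cases}(C_{w0},\,2|C_{w0}|)&\text{if }w\text{ is not a leaf},\\ (C_w,\,2)&\text{if }w\text{ is a leaf}.\end{cases}
$$

Introduce a variable $\xi_w$ for each word. A binary vector $\xi$ is *disjoint* if the intervals $I_w$ with $\xi_w=1$, which we call *selected*, are pairwise disjoint.

For a leaf $m$, let $\xi^m_w=1$ exactly when $w1$ is a prefix of $m$. Its selected intervals cover precisely the leaves to the left of $m$. Adding the unit vector $e_m$ also selects $C_m$. Both $\xi^m$ and $\xi^m+e_m$ are disjoint.

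**Lemma 1.** Let $\Phi$ be a polynomial of degree at most $\delta$, with $|\Phi(\xi)|\le H$ for every disjoint $\xi$. Then some leaf $m$ satisfies
$$|\Phi(\xi^m+e_m)-\Phi(\xi^m)|\le H\,24^\delta\Big(\frac5{4\sqrt2}\Big)^\ell.$$

**Remark 1.** Index $N=2^{\ell+1}$ input bits by words $y$ of length $\ell+1$. Replace bit $y$ by the sum of the $\xi_w$ for which $w0$ is a prefix of $y$. Disjoint vectors give binary inputs, and $\xi^m,\xi^m+e_m$ give sorted inputs whose thresholds differ only in the last binary digit. Hence a polynomial that is $O(1)$ on $\{0,1\}^N$ and approximates the parity of the threshold's digits within $1/3$ has degree $\Omega(\log N)$.

### 4.2. A Single Generator

Fix $K\ge1$, $\ell=100K$, and $T\ge4\Lambda+2$. Label the periods $-2\Lambda,\dots,T-1-2\Lambda$. Take
$$R=1,\qquad M=2\Lambda,\qquad P:=P^{\min}=32\Lambda^2T.$$

For each leaf $m$, call the periods $-(b_m+1)$ and $b_m+2$ *checkpoints*. If the generator is off at checkpoint $t$, then $q_0\le\beta_t:=|t|-1$. The numbers $\beta_t$ are distinct, and the smallest is $\Lambda$. Let $\kappa_t$ be the distance from $\beta_t$ to the next larger one, or to $M$ for the largest. Put $\kappa_t=0$ in all other periods. Then $\sum_t\kappa_t=\Lambda$. Define

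$$h_0=\Lambda+\sum_t\kappa_tz_t-q_0,\qquad h(p)=\Lambda+P+\frac1P\sum_t\kappa_tp_t-p_0.$$

Every feasible schedule has $h_0\ge0$. Indeed, $\Lambda+\sum_t\kappa_tz_t$ is at least the smallest $\beta_t$ among off checkpoints, and it equals $M$ if there is none. Moreover,

$$h=h_0+\frac1P\sum_t\kappa_tq_t+P(1-z_0).\tag{3}$$

So $h\ge0$ is also valid. If $z_0=1$ and all $q_t\le M$, then $h\le h_0+1/8$.

**Proposition 2.** This generator has a degree-$K$ functional with $L(h)\le-1/8$.

The idea is that a proof of $h\ge0$ must decide whether $q_0$ is limited by the last startup or by the next shutdown. That decision requires locating the startup exactly.

*Proof.* Suppose that

$$h+\tfrac18=\sum_iG_if_i^2+\sum_je_jr_j,\tag{4}$$

where each $G_i$ is a product of slacks, each $e_j$ is an equality constraint, and each term has degree at most $K$.

Call the slacks of (1c) for $t=-\Lambda+1,\dots,0$ *central*. From each term $G_if_i^2$ that has a central factor in $G_i$, delete one such factor and divide by $\Lambda$. Let $\sigma$ be the sum of the results.

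*Step 1: A family of schedules.* For integers $\tau$ in leaf intervals, define
$$N_w(\xi)=b_w+\sum_{w'}\omega_{w'}\xi_{w'},\qquad
\zeta_\tau(\xi)=\sum_{w:\,\tau\in I_w}\xi_w,\qquad
\varphi_\tau(\xi)=\sum_{w:\,\tau\in I_w}\xi_w\big(N_w(\xi)-\tau\big),$$
where $w'$ ranges over the words with prefix $w$, including $w$. Let $\xi^\circ$ be $\xi$ with its leaf coordinates set to zero. Define a point $x(\xi,\eta)$ as follows.

- At checkpoints, $z_{-(b_m+1)}=\zeta_{b_m}(\xi)$ and $z_{b_m+2}=\zeta_{b_m}(\xi^\circ)$. Elsewhere $z_t=1$.
- For each checkpoint $t$, $v_t=u_{t+1}=1-z_t$. All other $u_t,v_t$ vanish.
- Set $q_{-\tau}=\eta\varphi_\tau(\xi)$, $q_{\tau+1}=\eta\varphi_\tau(\xi^\circ)$, and $q_0=\eta(N_\emptyset(\xi^\circ)+1)$. Interpolate linearly between these periods, and keep $q$ constant after period $2\Lambda+1$.

This point is quadratic in $\xi$ and affine in $\eta$. For disjoint $\xi$, all equalities hold, and every central slack equals $a/\Lambda$, where $a=\Lambda-q_0+q_{-\Lambda}$. Therefore, whenever all noncentral slacks are nonnegative, (4) gives

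$$a\,\sigma\le h+\tfrac18.\tag{5}$$

*Step 2: The polynomial $\sigma$ is bounded.* Let $\xi$ be disjoint. Outside the selected intervals, $\varphi_\tau=0$.

On a selected $I_w$, the function $\varphi$ has slope $-1$ and values in $[0,4|I_w|]$. To see the bounds, note that $|I_w|\le\omega_w\le2|I_w|$. The other selected words with prefix $w$ have disjoint intervals inside $C_{w1}$, so their weights total at most $2|I_w|$.

Each gap between consecutive leaves is at least as long as any interval $C_w$ adjacent to it. So the interpolation has slope at most $4$ in absolute value on the gaps. The same holds on both sides of period $0$, since $N_\emptyset+1$ and $\varphi_\Lambda$ lie in $[0,4\Lambda]$.

Thus, for $0\le\eta\le1/8$, the vector $q$ lies in $[0,\Lambda/2]^T$ and changes by at most $1/2$ per period. It vanishes at each off checkpoint and its two neighbors. The point is therefore feasible, with $a\ge\Lambda/2$ and $h\le2\Lambda+1/8$. Feasibility and (5) give $0\le\sigma\le5$.

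Put $\Phi(\xi)=\sigma(x(\xi,1))$. This polynomial has degree at most $2K$. Chebyshev's bound in $\eta$, with $\rho=15$, gives $|\Phi(\xi)|\le5\cdot30^K$ for every disjoint $\xi$.

*Step 3: The polynomial $\sigma$ oscillates.* Fix a leaf $m$. For every prefix $w$ of $m$, we have $N_w(\xi^m)=b_m$. Hence
$$\varphi_\tau(\xi^m)=(b_m-\tau)_+,\qquad\varphi_\tau(\xi^m+e_m)=(b_m+2-\tau)_+.$$
At $\eta=1$, both vectors give $q_t=(b_m+1-t)_+$ for $t\ge0$.

The point $x(\xi^m+e_m,1)$ is feasible and has $a=1$. It is on at exactly the checkpoints with $\beta_t\le b_m$, so $h_0=0$. By (3) and (5), $\Phi(\xi^m+e_m)\le1/4$.

At $x(\xi^m,1)$, only central slacks are negative, and $a=-1$. This point is on at exactly the checkpoints with $\beta_t<b_m$, so $h_0=-1$. By (3) and (5), $\Phi(\xi^m)\ge3/4$.

*Step 4: Contradiction and separation.* Lemma 1 now yields
$$\tfrac12\le5\Big(30\cdot24^2\,\big(\tfrac5{4\sqrt2}\big)^{100}\Big)^K<5\,(0.08)^K,$$
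which is false. So $h+1/8$ lies outside the convex cone of right-hand sides of (4).

By separation in finite dimension, some nonzero $L$ is nonnegative on this cone and has $L(h+1/8)\le0$. The linear constraints confine every variable to $[0,P^{\max}]$. Taking products of slacks gives $0\le L(\mu)\le(P^{\max})^KL(1)$ for every monomial $\mu$ of degree at most $K$. Hence $L(1)>0$, and we may normalize $L$. ∎

### 4.3. From One Generator to a Market

The market relaxation also imposes all polynomial multiples of the demand constraints. The next lemma shows that a small flexible unit lets independent copies of $L$ satisfy them.

**Lemma 2 (Replication).** Let $k\ge2$, let $L$ be a degree-$5k$ functional for one generator, and put $d=L(p)$. For all sufficiently large $n$, the market of Theorem 1 has a degree-$k$ functional with zero backup output at every $D$ with $D/n\in d+(\frac1{96},\frac1{48})^T$.

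*Proof of Theorem 1.* Apply Proposition 2 with $K=5k$, which is possible because $4\Lambda+2\le3^{501k}$. Put $d=L(p)$. Lemma 2 gives (i).

For (ii), note that $h(d)\le-1/8$. The coefficient of $p_0$ in $h$ is $-1$, and the other coefficients are nonnegative with sum at most $1$. In any feasible dispatch, the flexible output satisfies $|D_t-nd_t-p^F_t|\le n/32$. Writing $p^B$ for the backup output and summing over the copies, we get
$$0\le\sum_gh(p_g)\le-\frac n8+2\cdot\frac n{32}+p_0^B.$$
So $V(D)\ge n/16$, and (2) applies.

For (iii), take an optimal solution of the convex hull relaxation. The auxiliary units already have convex output sets. By the Shapley–Folkman lemma in $\mathbb R^T$, we may assume that all but $T$ copies follow feasible schedules. Shutting down the others and using the backup unit costs at most $T^2P^{\max}$.

Finally, for fixed rational $D/n$, the relaxation divided by $n$ is a rational linear program independent of $n$. It has an optimal solution with rational weights on finitely many schedules. That solution is a feasible dispatch whenever $n$ is a multiple of the common denominator. ∎

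## 5. Bounding the Degree From Above

In this section, we show that Theorem 1 is nearly sharp for regular generators. We first find inequalities that imply membership in the convex hull, and then derive them at low degree.

### 5.1. Inequalities Indexed by Parentheses

Add $M$ periods at each end of the horizon. In these periods, set $z=1$ and let $q$ fall linearly to zero. There are now at most $3T$ periods. Let $\tilde Q(z)$ be defined like $Q(z)$ on this horizon, with $q=0$ at both ends. It projects onto $Q(z)$.

*Edge* $e$ joins periods $e$ and $e+1$, and its slope is $s_e=q_{e+1}-q_e$. Given a set $A$ of edges, read its members as opening parentheses and the other edges as closing parentheses. Match them in the usual way.

A matched pair $\nu=(i,j)$ *encloses* periods $i+1,\dots,j$ and has *span* $J_\nu=\{i,\dots,j+1\}$. Its *height* is the length of the longest nested chain of pairs in which it is outermost. The pairs of height at most $M$ form a forest $\mathcal F_A$ under nesting.

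For $\bar z$ with entries in $[0,1]$ and $\lambda\in[0,1)$, let $z^\lambda$ be the indicator vector of $\{t:\bar z_t>\lambda\}$.

**Lemma 3.** For every $A$,
$$\sum_{\nu\in\mathcal F_A}\min_{t\in J_\nu}\bar z_t\le\int_0^1\max_{q\in\tilde Q(z^\lambda)}\sum_{e\in A}s_e\;d\lambda.\tag{6}$$
Moreover, suppose that $\bar q$ vanishes at both ends and that its slopes satisfy
$$\sum_{e\in A}\bar s_e\le\sum_{\nu\in\mathcal F_A}\min_{t\in J_\nu}\bar z_t\tag{7}$$
for all $A$. Then $\bar q=\int_0^1q^\lambda\,d\lambda$ for some $q^\lambda\in\tilde Q(z^\lambda)$.

To derive (7), we use a binary search whose expected output is large even on unsorted inputs.

**Lemma 4.** There is a randomized decision tree of depth $O(\log(n+1))$ on $x\in\{0,1\}^n$ whose output $j$ is either $0$ or a queried index with $x_j=1$. As a function on $\{0,1\}^n$, the quantity $\mathbb E[j]-\sum_ix_i$ is a nonnegative combination of products of $O(\log(n+1))$ literals.

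**Proposition 3.** There is an absolute constant $c$ with the following property. Let $T\ge2$, and let $L$ be a degree-$k$ functional for a regular generator. If $k\ge c\log^2T$, then $\bar z=L(z)$ and $\bar q=L(q)$ satisfy (7) for all $A$. If $\mathcal F_A$ is a single chain, then $k\ge c\log T$ suffices for that $A$.

### 5.2. Consequences for Pricing

**Theorem 2 (Polylogarithmic upper bound).** Suppose all generators are regular, $T\ge2$, and $k\ge c\log^2T$. Then $V^{\rm CH}\le V_k\le V$. If a competitive equilibrium exists at $D$ and $V_k$ is differentiable there, the degree-$k$ price has zero LOC.

*Proof.* Fix a degree-$k$ functional and a generator. By Proposition 3 and Lemma 3, a uniform $\lambda$ gives a random feasible schedule $(z^\lambda,q^\lambda)$ with mean $(L(z),L(q))$. Its expected startup in period $t$ is $(\bar z_t-\bar z_{t-1})_+\le L(u_t)$, and likewise for shutdowns. Its mean output is therefore $L(p)$, and its mean cost is at most $L(\text{cost})$. This proves $V^{\rm CH}\le V_k$. Evaluation at an optimal dispatch proves $V_k\le V$.

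If $V(D)=V^{\rm CH}(D)$, a convex hull price is thus also a subgradient of $V_k$ at $D$. It must equal $\nabla V_k(D)$, and its LOC is zero. ∎

The same argument applies if one imposes the degree-$k$ conditions on each generator separately and balances only first moments. Demand then enters linearly, and the value function is exactly $V^{\rm CH}$.

**Theorem 3 (Exact order for a generator's profit).** Let $k^*(T)$ be the least $k$ such that, for every regular generator and all prices with $\pi_t\ge C^p$, the maximum of $L(\text{profit})$ over degree-$k$ functionals equals the true maximum profit. Then $k^*(T)=\Theta(\log T)$.

*Proof.* For the upper bound, take $A=\{e:e<t\}$. Then $\sum_{e\in A}s_e=q_t$, and $\mathcal F_A$ is a chain. The polytope $\tilde Q(z^\lambda)$ is closed under pointwise maxima, so it has a greatest element $q^\lambda$. Proposition 3 and (6) give $L(q_t)\le\int_0^1q_t^\lambda\,d\lambda$ at degree $O(\log T)$. Profit is nondecreasing in $q$, so the schedules $(z^\lambda,q^\lambda)$ earn at least $L(\text{profit})$ on average.

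For the lower bound, use the generator of Proposition 2, with $K$ as large as $T$ allows. Give it $C^z=\Lambda$ and no other costs, and set $\pi_t=(\Lambda-\kappa_t)/P+\mathbf 1[t=0]\ge0$. Its profit is
$$\Lambda+P-h+\frac\Lambda P\sum_tq_t.$$
This is at most $\Lambda+P+1/16$ on feasible schedules, but at least $\Lambda+P+1/8$ under $L$. ∎

## 6. Conclusion

With ramp limits, semidefinite prices of any fixed degree can leave LOC proportional to market size, even where a linear program finds equilibrium prices. For regular generators, the degree needed to match the convex hull relaxation lies between the orders $\log T$ and $\log^2T$. These results favor adding the extended formulation of each generator to the SDP, which ensures a value of at least $V^{\rm CH}$ at polynomial size.

Two questions remain. One is whether degree $O(\log T)$ suffices for arbitrary prices. The other is whether the upper bound extends to unequal ramp limits and to minimum up and down times.

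## Appendix

### A. Proofs for Section 4

**Proof of Lemma 1.** We may assume that $\Phi$ is multilinear. For $J\subseteq[\ell]$ and a leaf $m$ with $m_r=1$ for all $r\in J$, let $c_{J,m}$ be the coefficient of
$$\xi_m\prod_{r\in J}\xi_{m_1\cdots m_{r-1}}.$$
For other leaves, put $c_{J,m}=0$. Then
$$\Phi(\xi^m+e_m)-\Phi(\xi^m)=\sum_{|J|<\delta}c_{J,m}.$$

Fix $J$. Let $\mathcal W_J$ consist of the words $w$ such that $|w|+1\in J\cup\{\ell+1\}$ and $w_r=1$ for every $r\in J$ with $r\le|w|$. The monomials above use only variables indexed by $\mathcal W_J$.

The intervals $I_w$, $w\in\mathcal W_J$, are pairwise disjoint. This is clear when neither word is a prefix of the other. If $w$ is a proper prefix of $w'$, then $|w|+1\in J$, so $I_{w'}\subseteq C_{w1}$, whereas $I_w=C_{w0}$.

Set all variables outside $\mathcal W_J$ to zero. The resulting polynomial is bounded by $H$ on $\{0,1\}^{\mathcal W_J}$, and hence on $[0,1]^{\mathcal W_J}$. Chebyshev's bound along lines through the center, with $\rho=3$, bounds it by $6^\delta H$ on $\{-1,1\}^{\mathcal W_J}$. Parseval's identity then gives $\sum_mc_{J,m}^2\le(6^\delta H)^2$. So the average of $|c_{J,m}|$ over the $2^\ell$ leaves is at most $6^\delta H2^{-\ell/2}$.

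The number of sets $J$ with $|J|<\delta$ is at most $\sum_j\binom\ell j4^{\delta-j}=4^\delta(5/4)^\ell$. Summing over $J$ proves the bound on average over $m$. ∎

**Proof of Lemma 2.** Keep both auxiliary units on. Substitute $p^B=0$ and $p_t^F=D_t-\sum_gp_{gt}$, and apply the product functional $\mathbb L=L^{\otimes n}$ to the copies. All equality conditions then hold.

Each slack of an auxiliary unit is either a nonnegative constant or has mean at least $n/96$. In the second case, it is a positive multiple of $1+S/n$, where $S=\sum_g\psi(p_g)$. Here $\psi$ is affine and $L(\psi)=0$. Specifically, $\psi$ is a multiple of some $p_t-d_t$, or of a difference of two such terms, with coefficient at most $96$ in absolute value. We must show that

$$\mathbb L\Big(Gf^2\prod_{i=1}^j(1+S_i/n)\Big)\ge0\tag{8}$$

whenever the degree is at most $k$, where $G=\prod_gG_g$ and $G_g$ is a product of slacks of copy $g$.

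Define $\langle f,f'\rangle=\mathbb L(Gff')$ on polynomials of degree at most $k+2$ in each copy. Since $3k+4\le5k$, this is a tensor product of positive semidefinite forms. Let $\|\cdot\|$ be its seminorm.

For a single copy and $\deg f\le k$, if $\|f\|=0$, then $\|\psi f\|^2=\langle f,\psi^2f\rangle=0$. In finite dimension, this implies $\|\psi f\|\le C\|f\|$. There are finitely many choices of $G_g$, and of $\psi$ up to bounded scaling, so $C$ depends only on $L$ and $k$. Tensoring preserves the bound for each $\psi_g=\psi(p_g)$.

Let $\mathcal U$ be the set of copies with $G_g=1$, which omits at most $k$ copies. For $g\in\mathcal U$, let $E_g$ apply $L$ to the variables of copy $g$. These operators are commuting self-adjoint projections. As in Efron and Stein (1981), $f$ is the orthogonal sum of the components
$$f_J=\prod_{g\in J}(1-E_g)\prod_{g\in\mathcal U\setminus J}E_g\,f,\qquad J\subseteq\mathcal U.$$
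If $f$ has total degree at most $k$, then $f_J=0$ for $|J|>k$. Therefore
$$\Big\|\sum_{g\in\mathcal U}\psi_g(1-E_g)f\Big\|\le C\sqrt n\Big(\sum_J|J|\,\|f_J\|^2\Big)^{1/2}\le C\sqrt{kn}\,\|f\|.$$

For $g\in\mathcal U\setminus J$, the polynomial $\psi_gf_J$ lies in the component indexed by $J\cup\{g\}$, because $L(\psi)=0$. Each component receives at most $k+1$ such terms. Hence
$$\Big\|\sum_{g\in\mathcal U}\psi_gE_gf\Big\|^2\le(k+1)\,nC^2\|f\|^2.$$

The copies outside $\mathcal U$ contribute at most $kC\|f\|$. Thus $\|Sf\|\le C'\sqrt n\,\|f\|$, with $C'$ independent of $n$, $D$, and $G$. Expanding the product in (8) and applying Cauchy–Schwarz bounds its left side below by
$$\big(2-(1+C'/\sqrt n)^k\big)\|f\|^2.$$
This is nonnegative for large $n$. ∎

### B. Proofs for Section 5

**Proof of Lemma 3.** For binary $z$, take the pairs $\nu\in\mathcal F_A$ with $z=1$ on $J_\nu$. Let $q_t$ count those that enclose $t$. Each such pair contributes slope $1$ on its opening edge and $-1$ on its closing edge, and at most $M$ of them enclose any period. So $q\in\tilde Q(z)$, and $\sum_{e\in A}s_e$ is the number of these pairs. Taking $z=z^\lambda$ and integrating proves (6).

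The constraints of $\tilde Q(z)$ bound single coordinates and consecutive differences. Every one-dimensional face is therefore parallel to the indicator vector of an interval of periods that omits both ends. In slope coordinates, this direction is a difference of two unit vectors. The finite Minkowski combination $\bar Q=\int_0^1\tilde Q(z^\lambda)\,d\lambda$ inherits this property.

By Tomizawa's theorem (see Fujishige 2005, §17), a polytope with this property is a base polytope. That is, it is determined by its constant coordinate sum, here zero, and by the inequalities $\sum_{e\in A}s_e\le\max_{\bar Q}\sum_{e\in A}s_e$. These maxima are the right-hand sides of (6). So (7) implies $\bar q\in\bar Q$. ∎

**Proof of Lemma 4.** On an empty list, return $0$. Otherwise, append a zero if needed to make the length $2m$. Draw $a$ uniformly from $[m]$, put $b=a+m$, and query $x_a$ and $x_b$.

- If $x_b=1$, return $b$ plus the output on $(x_{b+1},\dots,x_{2m})$.
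- If $x_b=0$ and $x_a=1$, return $a$ plus the output on $(x_{a+1},\dots,x_{b-1})$.
- Otherwise, return the output on $(x_1,\dots,x_{a-1})$.

Each sublist is less than half as long as the original, which gives the depth bound. By induction, a nonzero output is a queried index with $x_j=1$.

Write $\bar x=1-x$. If the recursive call returned exactly the number of ones in its sublist, the output minus $\sum_ix_i$ would be
$$\Gamma_a=x_b\sum_{i<b}\bar x_i+x_a\bar x_b\Big(\sum_{i<a}\bar x_i-\sum_{i>b}x_i\Big)-\bar x_a\bar x_b\sum_{i>a}x_i.$$
The terms with $i\in\{a,b\}$ total $\bar x_ax_b$. For $a<a'\le m$ and $b'=a'+m$, add the terms of $\Gamma_a$ with $i\in\{a',b'\}$ to the terms of $\Gamma_{a'}$ with $i\in\{a,b\}$. The result is
$$x_bx_{b'}\bar x_{a'}+\bar x_a\bar x_{a'}x_{b'}+\bar x_ax_{a'}x_b.$$
So $\sum_a\Gamma_a$ is a sum of products of at most three literals.

The true quantity $\mathbb E[j]-\sum_ix_i$ is the average over $a$ of $\Gamma_a$ plus the corresponding quantities for the three sublists. Each of those is multiplied by at most two literals. Induction completes the proof. ∎

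**Proof of Proposition 3.** For each pair $\nu$, choose $r(\nu)\in J_\nu$ minimizing $\bar z$.

*Step 1: Local inequalities.* For any product $\chi$ of at most $k-3$ literals,

$$|L(\chi s_e)|\le L(\chi),\qquad0\le L(\chi q_t)\le ML(\chi),\qquad L(\chi(1-z_r)q_t)=0\ \text{ if }|r-t|\le1.\tag{9}$$

Constraint (1a) gives the second statement and the case $r=t$ of the third. Constraint (1c) reads $q_t-q_{t-1}\le z_{t-1}+(P^{\min}/R)v_t$, and (1b) gives $v_t\le1-z_t$ and $v_t\le z_{t-1}$.

Multiplying (1c) by $\chi z_t$ gives $L(\chi z_ts_{t-1})\le L(\chi)$, while $L(\chi(1-z_t)s_{t-1})\le0$ by (1a). Multiplying (1c) by $\chi(1-z_{t-1})$ gives the case $r=t-1$. Constraint (1d) is symmetric. In the added periods, $q$ is a multiple of its first or last original value, so (9) extends to them.

A decision tree expresses its output as a sum of products of literals, one for each leaf. We may therefore apply (9) leaf by leaf. Likewise, $L$ is nonnegative on any nonnegative function computed by a tree of depth at most $k$.

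*Step 2: A default pattern.* For any binary vector $\theta$ on the edges, summation by parts gives

$$\sum_{e\in A}s_e=\sum_e(\mathbf 1_A(e)-\theta_e)s_e+\sum_t(\theta_{t-1}-\theta_t)q_t,\tag{10}$$

where $t$ ranges over interior periods. Call $e$ a *mismatch* if $\theta_e\ne\mathbf 1_A(e)$. Call $t$ a *descent* if $(\theta_{t-1},\theta_t)=(1,0)$. The *step at $t$* is the pattern $\mathbf 1[e<t]$.

On edges that belong to no pair of $\mathcal F_A$, let the default pattern be $\mathbf 1_A$. The remaining edges form maximal balanced runs. For each run, let $\alpha$ and $\alpha'$ be the values of $\mathbf 1_A$ just before and just after it. Use $\alpha=0$ or $\alpha'=1$ if that edge is absent.

If $\alpha\le\alpha'$, use the constant $\alpha$ on the run. Otherwise, the two neighboring edges form a pair of height greater than $M$. The run then contains a nested chain of $M$ pairs. Choose a period $t$ enclosed by all of them, call it a *ceiling*, and use the step at $t$ on the run.

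The default pattern has no descents other than ceilings, since adjacent edges reading "()" always form a pair of $\mathcal F_A$.

*Step 3: A pattern depending on $z$.* Partition $\mathcal F_A$ into paths by joining each pair to a child with the largest subtree (Sleator and Tarjan 1983). A pair and its ancestors meet $O(\log T)$ paths. The *region* of a path consists of the two edges of its outermost pair and all edges between them. Regions are nested or disjoint.

On each path $\nu_1,\nu_2,\dots$, listed from the outside in, run Lemma 4 on $x_i=1-z_{r(\nu_i)}$. Fix the random choices for now. A path with output $j\ge1$ is *active*, and so is its region. Its *pin* is the period enclosed by $\nu_j$ that is nearest to $r(\nu_j)$. The pin is within one period of a period that was queried and found to be off.

Let $\theta_e$ follow the step at the pin of the smallest active region containing $e$. If there is no such region, use the default pattern. A ceiling $t$ *survives* if its two edges lie in no active region. Each $\theta_e$, and each survival indicator, is computed by running $O(\log T)$ searches, and hence by a tree of depth $O(\log^2T)$. If $\mathcal F_A$ is a chain, one search suffices.

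Every descent is a pin or a surviving ceiling. Indeed, $\theta=1$ on the first edge of an active region and $\theta=0$ on its last edge, so no descent crosses the boundary of an active region. The two edges of a descent therefore follow the same pattern. By (9) and (10),

$$L\Big(\sum_{e\in A}s_e\Big)\le\sum_eL(\mathbf 1[e\text{ is a mismatch}])+M\sum_{\text{ceilings }t}L(\mathbf 1[t\text{ survives}]).\tag{11}$$

*Step 4: Counting.* Consider the pair $\nu_i$ on a path with output $j$. We claim that

$$\#\{\text{mismatches on its two edges}\}+\mathbf 1[\nu_i\text{ encloses a surviving ceiling}]+\mathbf 1[i\le j]\le1.\tag{12}$$

Both edges follow one pattern that is nonincreasing between them, so at most one is a mismatch. If $i\le j$, they follow the step at the path's pin, which $\nu_i$ encloses. Then there is no mismatch, and no enclosed ceiling survives. If an enclosed ceiling survives, the edges lie in no active region. They follow the step at that ceiling, and again there is no mismatch. This proves (12).

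A pair encloses at most one ceiling. So the left side of (12) is computed by a tree whose depth has the same order as in Step 3, and (12) holds under $L$.

All mismatches occur on pairs of $\mathcal F_A$, and each ceiling is enclosed by $M$ such pairs. Summing (12) and using (11) gives
$$L\Big(\sum_{e\in A}s_e\Big)\le|\mathcal F_A|-\sum_{\text{paths}}L(j).$$
Now average over the random choices. By Lemma 4, the last sum has mean at least $\sum_\nu(1-\bar z_{r(\nu)})$. This proves (7). ∎
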